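# Multiple Instance Regression and Set Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Ray and Page (2001): it is NP-complete to decide whether a regression hyperplane exactly fits one instance from each of $n$ bags of rational data in dimension $d$. Here $n$ and $d$ are part of the input, $n \ge d+1$, and each bag has at most three instances. The reduction writes down every set of a set splitting problem twice, once with label 0 and once with label 1. It (1) needs no gadgets and no calculation, and (2) proves hardness for any class of hypotheses that can realize all 0/1 labelings of the unit vectors.

## 1. Introduction

In multiple instance learning (Dietterich et al., 1997), a label is attached to a collection of attribute vectors, and the learner is not told which vector accounts for it. A molecule, for example, has many possible shapes but only one measured activity. Ray and Page (2001) formulated a linear regression version of this task. Their main theorem says that even recognizing a perfect fit is NP-complete.

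The apparent obstacle to proving this is that regression coefficients are real numbers, while the standard NP-complete problems ask for discrete choices. Reductions for related regression problems deal with this in two steps (see Section 5). Some data points force each coefficient to take one of two values, and another imposes an arithmetic condition on those values.

Our goal is to show that both steps can be dropped. If the same bag appears with labels 0 and 1, then a function that fits both copies takes both values on the bag. This is already the condition that a set be split by a two-coloring.

## 2. Task Definition

The input consists of $n$ **bags**. Bag $i$ has a label $y_i \in \mathbb{Q}$ and $m_i \ge 1$ **instances** $\vec X_{i1},\dots,\vec X_{im_i} \in \mathbb{Q}^d$, with all numbers written in binary. An instance may occur in several bags. As usual in regression, a **hyperplane** is the graph of a function

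$$h(\vec X) = \vec X\mathbf{b} + b_0, \qquad \mathbf{b}\in\mathbb{R}^d,\ b_0\in\mathbb{R}.$$

All our proofs hold whether the intercept $b_0$ is free or fixed at zero.

We say that $h$ **fits** bag $i$ if $h(\vec X_{ij})=y_i$ for some $j$. Thus $h$ fits every bag exactly when the error

$$E(h)=\sum_{i=1}^n \min_{1\le j\le m_i}\bigl(y_i-h(\vec X_{ij})\bigr)^2$$

is zero.

**Theorem 1** (Ray & Page, 2001, Theorem 2). *Deciding whether some hyperplane fits every bag is NP-complete, where $n$ and $d$ are part of the input, $n\ge d+1$, and $m_i\le 3$ for all $i$.*

## 3. Reduction

We start from the following standard NP-complete problem (Lovász, 1973; Garey & Johnson, 1979, problem SP4).

> SET SPLITTING. Given nonempty subsets $S_1,\dots,S_k$ of $\{1,\dots,d\}$, each of size at most three, can the elements be colored 0 and 1 so that every $S_i$ contains both colors?

Let $\vec e_1,\dots,\vec e_d$ be the unit vectors of $\mathbb{R}^d$.

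**Proof of Theorem 1.** The problem is in NP: guess one instance from each bag, and test the resulting rational linear system for solvability by Gaussian elimination, which takes polynomial time (Edmonds, 1967).

For hardness, take an input to SET SPLITTING, repeating a set if necessary so that $k\ge d$. **For each $i$, list the bag $\{\vec e_v : v\in S_i\}$ twice, once with label 0 and once with label 1.** This produces, in polynomial time, $n=2k\ge d+1$ bags of size at most three.

If a coloring splits every set, let $b_v$ be the color of $v$ and let $b_0=0$. Then $h(\vec e_v)$ is the color of $v$, so $h$ fits every bag.

Conversely, if $h$ fits every bag, then each $S_i$ has elements $u,v$ with $h(\vec e_u)=0$ and $h(\vec e_v)=1$. Give color 1 to the elements $w$ with $h(\vec e_w)=1$, and color 0 to the rest. This splits every set. ∎

Figure 1 illustrates the construction.

| Label | Instances |
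|:-:|:-:|
| 0 | $(1,0,0,0),\quad \mathbf{(0,0,1,0)},\quad (0,0,0,1)$ |
| 1 | $\mathbf{(1,0,0,0)},\quad (0,0,1,0),\quad (0,0,0,1)$ |

*Figure 1.* The two bags for the set $\{1,3,4\}$ when $d=4$. The coloring $(1,1,0,0)$ gives the hyperplane $y=x_1+x_2$, which fits the instances in bold.

## 4. Variations

The proof of Theorem 1 is complete. This section shows that the argument depends very little on the source problem, the class of hypotheses or the padding.

### 4.1 Starting from 3SAT

No difficulty is concealed in the choice of SET SPLITTING. The same argument works directly from 3SAT, at the cost of a second kind of bag.

Give each literal its own unit vector. Make each clause a bag with label 1, and each pair $\{x,\neg x\}$ a bag with label 0. Repeat a bag until $n\ge d+1$.

Given a satisfying assignment, take the truth values of the literals as coefficients, with $b_0=0$. This hyperplane fits every bag. Conversely, suppose $h$ fits every bag. The literals at which $h$ equals 1 meet every clause, and they include no complementary pair. Hence they can all be made true, which satisfies the formula.

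### 4.2 Other Hypotheses and Positive Error

The converse direction in Section 3 used no property of $h$. We can therefore replace hyperplanes by other models, and also allow a positive error.

**Corollary 2.** *For each $d$, let $\mathcal H_d$ be a class of functions $\mathbb{R}^d\to\mathbb{R}$ that realizes every assignment of values 0 and 1 to $\vec e_1,\dots,\vec e_d$. Fix a constant $\varepsilon\ge 0$. With $n$ and $d$ part of the input, it is NP-hard to decide whether some $h\in\mathcal H_d$ has $E(h)\le\varepsilon$. This holds even when $n\ge d+1$, all $m_i\le3$, and every attribute and label is 0 or 1.*

**Proof.** Fix an integer $t>4\varepsilon$, and take $t$ copies of each bag from Section 3. If some coloring splits every set, then a function in $\mathcal H_d$ realizing it has error zero.

Otherwise, take any $h$, and give $v$ color 1 exactly when $h(\vec e_v)\ge 1/2$. Some set contains only one color. Each copy of its bag labeled with the other color contributes at least $1/4$ to the error. Hence $E(h)\ge t/4>\varepsilon$. ∎

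At this level of generality, the bag size three cannot be lowered unless P = NP. Take $\varepsilon=0$ and let $\mathcal H_d$ contain all functions. A fit then exists exactly when we can choose an instance from each bag so that no point is chosen under two different labels. For bags of size at most two, each choice is Boolean and each restriction forbids a pair of choices. This is a 2SAT problem, which is solvable in polynomial time.

### 4.3 The Number of Bags

Theorem 1 does not rely on repeating a bag with the same label. Instead of repeating a set, discard any duplicate sets and add $d$ disjoint blocks of four new elements, together with all four triples in each block. Coloring two elements of a block 0 and the other two 1 splits its triples, so the answer is unchanged. The reduction now gives at least $8d$ distinct labeled bags in dimension $5d$.

We can also append attributes that are always zero until the dimension reaches $n-1$. The problem is therefore NP-complete in the boundary case $n=d+1$ as well.

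## 5. Related Work

Ray and Page (2001) state Theorem 1 and note its consequence for hyperplanes with positive error. They report a reduction from 3SAT but omit the proof, so we cannot compare its details with ours. In particular, it may resemble the variant in Section 4.1. Chauhan et al. (2024) prove a stronger inapproximability result for linear regressors, which holds for bags of size two even when a perfect fit exists. We do not recover their result.

The shortest earlier argument we know comes from real phase retrieval. Prescribing $|\vec X\mathbf b|$ amounts to giving a bag $\{\vec X,-\vec X\}$, and Fickus et al. (2014) prove phase retrieval NP-hard by a reduction from SUBSET SUM. Yi et al. (2014) use a similar reduction for mixed linear regression. Transcribed into bags, and in its leanest form, the argument starts from a PARTITION input $a_1,\dots,a_d$ and has three parts:

1. A bag $\{\vec 0\}$ with label 0 removes the intercept, if there is one.
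2. Bags $\{\vec e_v,-\vec e_v\}$ with label 1 force $b_v=\pm1$.
3. A bag $\{(a_1,\dots,a_d)\}$ with label 0 imposes $\sum_v a_vb_v=0$.

This has the merit of using bags of size at most two. However, its correctness rests on linearity, and it needs large integers, so it shows only weak NP-hardness. Our reduction has a single rule in place of these three. It leaves the intercept free, has no step that makes the coefficients discrete, and involves no sums. Since its data are all 0 or 1, it shows strong NP-hardness.

The ingredients of our proof are familiar. Representing the elements of a set splitting problem by unit vectors is an idea we take from Blum and Rivest (1992), who used it to show that training a three-node neural network is NP-complete. They encode each set by the sum of its unit vectors and then reason about separating planes. Bags allow us to use the set itself. Reading a clause as a disjunction of linear equations, as in Section 4.1, is standard in proof complexity (Raz & Tzameret, 2008). Our contribution is the observation that two oppositely labeled copies of each set suffice for Theorem 1.

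## 6. Conclusion and Future Work

Exact multiple instance regression with bags of size at most three contains set splitting as a special case, and the theorem of Ray and Page follows in a few lines. The only property of hyperplanes needed for hardness is that they can take any pattern of values 0 and 1 on the unit vectors.

Our hard inputs share instances heavily between bags. By contrast, Gupta and Saket (2025) give efficient algorithms for learning linear regressors from suitable random bags. It would be useful to know how much dependence between bags an efficient algorithm can tolerate.

## References

Blum, A. L., & Rivest, R. L. (1992). Training a 3-node neural network is NP-complete. *Neural Networks*, *5*, 117–127.

Chauhan, K., Saket, R., Applebaum, L., Badanidiyuru, A., Giri, C., & Raghuveer, A. (2024). Generalization and learnability in multiple instance regression. *Proceedings of the Fortieth Conference on Uncertainty in Artificial Intelligence*, PMLR *244*, 603–618.

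Dietterich, T., Lathrop, R., & Lozano-Pérez, T. (1997). Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, *89*, 31–71.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, *71B*, 241–245.

Fickus, M., Mixon, D. G., Nelson, A. A., & Wang, Y. (2014). Phase retrieval from very few measurements. *Linear Algebra and its Applications*, *449*, 475–499. arXiv:1307.7176.

Garey, M. R., & Johnson, D. S. (1979). *Computers and intractability: A guide to the theory of NP-completeness*. W. H. Freeman.

Gupta, A., & Saket, R. (2025). Learning algorithms for multiple instance regression. *Proceedings of the Forty-first Conference on Uncertainty in Artificial Intelligence*, PMLR *286*, 1600–1615.

Lovász, L. (1973). Coverings and colorings of hypergraphs. *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 3–12.

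Ray, S., & Page, D. (2001). Multiple instance regression. *Proceedings of the Eighteenth International Conference on Machine Learning*, 425–432.

Raz, R., & Tzameret, I. (2008). Resolution over linear equations and multilinear proofs. *Annals of Pure and Applied Logic*, *155*, 194–224. arXiv:0708.1529.

Yi, X., Caramanis, C., & Sanghavi, S. (2014). Alternating minimization for mixed linear regression. *Proceedings of the Thirty-first International Conference on Machine Learning*. arXiv:1310.3745.
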